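# Consistency and Symmetry Breaking for Fractional Graph-Laplacian Regularization of Diverging Order

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fractional Laplacian learning extends $N$ labels to $n$ feature vectors by minimizing the energy of the $s$-th power of a graph Laplacian. Its known guarantees ask for $s$ to be large and keep it fixed. We ask whether $s$ can be too large. For data on a torus, we give necessary and sufficient conditions for consistency along any sequence $s_n\to\infty$. For uniform data and an even number of labels they are
$$n\big(1-\hat\eta(\varepsilon_n\sqrt{\lambda_N})\big)^{s_n}\to0\qquad\text{and}\qquad s_n=o(\sqrt n),$$
where $\eta$ is the kernel, $\varepsilon_n$ the length-scale and $\lambda_N$ the $N$-th Laplace eigenvalue. From order $\sqrt n$ onwards, the prediction remains random in the large data limit, and we express its law through a Gaussian matrix. Below the lower threshold, the labels are forgotten in several stages, which we also identify.

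## 1 Introduction

A graph-based learning method is consistent if, as unlabelled data accumulate, its output approaches the solution of a continuum problem. In particular, the output should stop depending on which unlabelled points were drawn.

Let $x_1,\dots,x_n$ be independent samples, of which the first $N$ carry labels $\ell_1,\dots,\ell_N$. Let $\Delta_n$ be the Laplacian of the graph joining points within distance $\varepsilon_n$. Fractional Laplacian learning [10, 23] computes
$$u_n=\operatorname{argmin}\big\{\langle u,\Delta_n^su\rangle:\ u(x_i)=\ell_i\text{ for }i\le N\big\}.\tag{1.1}$$
The case $s=1$ is Laplace learning [24]. Weihs and Thorpe [22] prove consistency for large fixed $s$ when $n\varepsilon_n^{(s-1)/2}$ is bounded and $n\varepsilon_n^{d+4}\gg\log n$. They also show that bounded minimizers become constant when $n\varepsilon_n^{2s}\to\infty$.

Increasing $s$ only makes their sufficient conditions easier to satisfy. For the $p$-Laplacian, the same observation leads to $p=\infty$ and to Lipschitz learning, which is consistent [7]. It is therefore natural to ask what happens to (1.1) when $s=s_n\to\infty$. The experiments of [22] also point to this regime. They use $s=16$, which exceeds $\log n$, and find a transition near $\varepsilon_n\sim n^{-0.05}$ where $n^{-1/32}$ was expected.

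We find three regimes.

- **Small orders.** Between a constant and an interpolant lies a staircase of limits. For uniform data they are least squares fits of increasing bandwidth. For densities with simple spectrum and null level sets, the labels are recovered one at a time, in order of decreasing density (Theorem 3.4).
- **Intermediate orders.** The method is consistent, and its limit is an interpolant of minimal bandwidth (Theorem 3.1).
- **Large orders.** If $\lambda_N=\lambda_{N+1}$, consistency fails unless $s_n=o(\sqrt n)$, whatever the length-scale. Sampling splits the multiple eigenvalue, and the power $s_n$ amplifies the splitting (Theorem 3.3).

Section 2 collects tools and discusses earlier work. Section 3 contains the setting and the statements, and Section 4 the proofs. Section 5 compares the lower threshold with the experiments of [22].

## 2 Background

### 2.1 Transport Maps

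Put $\delta_n=(\log n)^{3/4}n^{-1/2}$ if $d=2$, and $\delta_n=(\log n/n)^{1/d}$ if $d\ge3$.

**Theorem 2.1.** *Existence of transport maps* [11, Theorem 2]. Let $\mu$ be a probability measure on the $d$-dimensional torus, with density bounded above and away from zero. Let $\mu_n$ be the empirical measure of $n$ independent samples. With probability at least $1-Cn^{-4}$, there is a map $T$ with $T_\#\mu=\mu_n$ and $\sup_x|T(x)-x|\le C\delta_n$.

If several disjoint samples admit such maps with displacement at most $\delta$, then so does their union. Indeed, averaging the maps gives a transport plan. Partition the torus according to which sample points lie within distance $\delta$, and divide each piece in the proportions given by the plan.

### 2.2 Weighted Least Squares

The next identity goes back to Jacobi and follows from Cramer's rule and the Cauchy–Binet formula; see [5].

**Proposition 2.2.** *Jacobi's formula.* Let $a_1,\dots,a_r$ span $\mathbb R^K$ and let $\omega_j>0$. For a set $B$ of $K$ indices with $\det(a_j)_{j\in B}\ne0$, let $v_B$ solve $a_j\cdot v=b_j$ for $j\in B$. The minimizer of $\sum_j\omega_j(a_j\cdot v-b_j)^2$ is the convex combination of the $v_B$ with weights proportional to $\det(a_j)_{j\in B}^2\prod_{j\in B}\omega_j$.

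### 2.3 Related Works

The continuum analyses of (1.1) and its variants in [10, 12, 21, 22] keep the order fixed. Anis, El Gamal, Avestimehr and Ortega [1] let the order diverge with $n$, but they evaluate the energy of a given class indicator and do not study minimizers. Fitting labels with the first few graph eigenvectors, which appears below as a limiting case, is the method of Belkin and Niyogi [4]. The dominance of the degrees in the graph Green's function was found for $s=1$ in [18].

In the continuum, von Golitschek [13] showed that periodic splines of increasing degree converge to a trigonometric interpolant. Lemma 4.4 is the analogous fact in our setting. Staircases of regression models also arise in the flat limit of Gaussian process regression [3].

Li, García Trillos, Li and Suchan [17] prove a central limit theorem for simple eigenvalues of $\Delta_n$ on manifolds when $n\varepsilon_n^{d+4}\gg(\log n)^2$. Bae and Polonik [2] obtain limit laws for the normalized Laplacian of uniform samples, and fixed kernels are treated in [15]. We need multiple eigenvalues and all $\varepsilon_n\gg\delta_n$, so we prove the required version in Proposition 4.7. We take from [17] the use of the Efron–Stein inequality, and our covariance reduces to theirs for a simple eigenvalue. Our regularity estimate follows the perturbation method of Meyers [19], and we pass from regularity to eigenvector bounds as in [8].

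## 3 Main Results

### 3.1 Notation and Setting

#### 3.1.1 Graph Setting

Let $\Omega_n=\{x_1,\dots,x_n\}$ and $\eta_\varepsilon(x)=\varepsilon^{-d}\eta(|x|/\varepsilon)$. Put $c_\eta=2d/\int\eta(|x|)|x|^2dx$ and
$$w(x,y)=\frac{c_\eta}{\varepsilon_n^2}\eta_{\varepsilon_n}(x-y),\qquad \Delta_nu(x_i)=\frac1n\sum_jw(x_i,x_j)\big(u(x_i)-u(x_j)\big).$$
The degrees are $D_i=\frac1n\sum_{j\ne i}w(x_i,x_j)$. The Fourier transform $\hat\eta(\xi)=\int\eta(|x|)e^{-i\xi\cdot x}dx$ is radial, and we also regard it as a function of $|\xi|$.

The continuum operator is $\Delta_\rho u=-\rho^{-1}\operatorname{div}(\rho^2\nabla u)$. We write $(\lambda_{n,k},\psi_{n,k})$ and $(\lambda_k,\psi_k)$ for the eigenpairs of $\Delta_n$ and $\Delta_\rho$. They are in increasing order, starting from $\lambda_1=0$, and orthonormal in $L^2(\mu_n)$ and $L^2(\mu)$.

#### 3.1.2 Variational Problems

From now on $u_n$ solves (1.1) with $s=s_n$. For $s>d/2$, let $u^{(s)}$ minimize $\langle u,\Delta_\rho^su\rangle_{L^2(\mu)}$ under the same constraints. We call $(\varepsilon_n,s_n)$ **consistent** if, for every $\ell\in\mathbb R^N$,
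$$\max_{i\le n}|u_n(x_i)-u^{(s_n)}(x_i)|\to0\quad\text{in probability.}$$

Put $\lambda=\lambda_N$, and define $K_0<N\le K$ by
$$\lambda_{K_0}<\lambda_{K_0+1}=\lambda=\lambda_K<\lambda_{K+1}.$$
Let $V$ be the eigenspace of $\lambda$ and $P$ the orthogonal projection onto it. Let $E_0=\operatorname{span}(\psi_1,\dots,\psi_{K_0})$ and $E=E_0\oplus V$. For a positive definite operator $A$ on $V$, set
$$u_A=\operatorname{argmin}\big\{\langle Pv,APv\rangle:\ v\in E,\ v(x_i)=\ell_i\text{ for }i\le N\big\},\qquad u_\infty=u_{\mathrm{Id}}.$$
These functions are almost surely well defined, by Lemma 4.3.

We say that $u_n$ **converges to** $v\in E$ in probability, or in law, if there are random $v_n\in E$ such that $\max_{i>N}|u_n(x_i)-v_n(x_i)|\to0$ in probability and $v_n\to v$ in that sense. Convergence in law is joint with $x_1,\dots,x_N$.

#### 3.1.3 Fluctuation and Bias of the Eigenspace

For $x\in\Omega$, define a symmetric operator $\Gamma(x)$ on $V$ by
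$$\langle f,\Gamma(x)g\rangle=2\rho(x)\nabla f(x)\cdot\nabla g(x)-\lambda f(x)g(x).$$
Its $\mu$-mean is $\lambda\,\mathrm{Id}$. Let $M$ be a centred Gaussian symmetric operator on $V$, independent of the data, with the same covariance as $\Gamma(x_1)$.

Let $r_0$ be half the distance from $\lambda$ to the rest of the spectrum of $\Delta_\rho$. Let $P_n$ be the spectral projection of $\Delta_n$ for $(\lambda-r_0,\lambda+r_0)$. Define operators on $V$ by
$$\langle f,S_ng\rangle=\langle f,P_ng\rangle_{L^2(\mu_n)},\qquad\langle f,Q_ng\rangle=\langle f,(\Delta_n-\lambda)P_ng\rangle_{L^2(\mu_n)}.$$
Writing $A^\circ$ for the traceless part of $A$, put
$$B_n=(\mathbb ES_n)^{-1/2}(\mathbb EQ_n)(\mathbb ES_n)^{-1/2},\qquad\beta_n=\|B_n^\circ\|.$$
The deterministic number $\beta_n$ measures the systematic splitting of $\lambda$ by the graph. It does not depend on $s_n$.

### 3.2 Assumptions

The following hold throughout.

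- **S.1** $\Omega=\mathbb R^d/\mathbb Z^d$ with $d\ge2$, and $|x-y|$ is the distance on $\Omega$.
- **M.1** The probability measure $\mu$ has a positive density $\rho\in C^\infty(\Omega)$.
- **D.1** All $x_i$, including the labelled ones, are independent samples from $\mu$. The number $N\ge2$ is fixed.
- **W.1** The kernel $\eta:[0,\infty)\to[0,\infty)$ is non-increasing, vanishes on $(1,\infty)$, and satisfies $\int\eta(|x|)dx=1$.
- **L.1** $\varepsilon_n\to0$ and $\varepsilon_n/\delta_n\to\infty$.
- **O.1** $s_n\to\infty$.

Assumption L.1 is the weaker of the two lower bounds in [22]. For $d\ge3$, $\delta_n$ is the connectivity scale.

### 3.3 Main Results

**Theorem 3.1.** *Consistency at diverging order.* Let
$$\theta_n=n\Big(\lambda_{n,N}\big/\min_{i\le N}D_i\Big)^{s_n}.$$

1. If $\lambda_N<\lambda_{N+1}$, then $(\varepsilon_n,s_n)$ is consistent if and only if $\theta_n\to0$ in probability.
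2. If $\lambda_N=\lambda_{N+1}$, then $(\varepsilon_n,s_n)$ is consistent if and only if $\theta_n\to0$ in probability and $s_n(\beta_n+n^{-1/2})\to0$.
3. If $\rho\equiv1$, then $\beta_n=O(n^{-5/8})$. If the isometries of $\Omega$ that preserve $\rho$ act irreducibly on $V$, then $\beta_n=0$.

In the consistent case, $u_n$ converges to $u_\infty$ in probability.

For uniform data the criterion is explicit. Put
$$\Theta_{n,k}=n\big(1-\hat\eta(\varepsilon_n\sqrt{\lambda_k})\big)^{s_n}.$$

**Corollary 3.2.** *Uniform data.* Let $\rho\equiv1$. If $N$ is the number of points of $\mathbb Z^d$ in some ball centred at the origin, consistency is equivalent to $\Theta_{n,N}\to0$. For every other $N$, including every even $N$, it is equivalent to
$$\Theta_{n,N}\to0\quad\text{and}\quad s_n=o(\sqrt n).$$

The next two theorems describe the minimizers on either side of this window.

**Theorem 3.3.** *Large orders.* Suppose that $\lambda_N=\lambda_{N+1}$ and $\sqrt n\beta_n\to0$, the latter being automatic for uniform data. Let $s_n/\sqrt n\to\tau\in(0,\infty]$.

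1. If $\tau<\infty$, then $u_n$ converges in law to $u_A$ with $A=\exp(\tau M/\lambda)$.
2. If $\tau=\infty$, then $u_n$ converges in law to the interpolant of the labels in the span of $E_0$ and the $N-K_0$ lowest eigenvectors of $M$.

In both cases the limit, viewed as a linear map of $\ell$, is still random conditionally on $x_1,\dots,x_N$.

**Theorem 3.4.** *Small orders.*

1. Let $\rho\equiv1$. Suppose that $\Theta_{n,k}\to t_k\in[0,\infty]$ for $2\le k\le K$, with $t_N>0$. Then $u_n$ converges in probability to the minimizer over $E$ of
$$\sum_{i\le N}(v(x_i)-\ell_i)^2+\sum_{k=2}^Kt_k\langle v,\psi_k\rangle^2,\tag{3.1}$$
with the convention $\infty\cdot0=0$.
2. Suppose that $\lambda_1<\dots<\lambda_{N+1}$, that the level sets of $\rho$ are null, and that $c_\eta\varepsilon_n^{-2}n^{-1/s_n}\to\kappa\in[0,\infty)$. Order the labelled points so that $\rho(x_{(1)})>\dots>\rho(x_{(N)})$, and let
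$$j=\max\{k\le N:\ \lambda_k\le\kappa\rho(x_{(k)})\}.$$
Then $u_n$ converges in probability to the element of $\operatorname{span}(\psi_1,\dots,\psi_j)$ that interpolates the labels at $x_{(1)},\dots,x_{(j)}$.

**Remark 3.5.** *The staircase.* If $\lambda_k<\lambda_{k'}$, then $\Theta_{n,k}/\Theta_{n,k'}\to0$. Hence at most one eigenspace carries a finite positive penalty in (3.1), and between these transitions the limit is an ordinary least squares fit. In part 2, the other $N-j$ labels have no influence on the limit.

**Remark 3.6.** *Scope.* An upper bound on the order exists exactly when $\lambda_N=\lambda_{N+1}$. This is typical of symmetric distributions, such as the one in the experiments of [22], and is not expected for a generic density. In that case $s_n=o(\sqrt n)$ is necessary for every $\rho$. We do not determine the rate of $\beta_n$ outside the two cases of Theorem 3.1(3).

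## 4 Proofs

We begin with regularity and spectral estimates. We then reduce (1.1) to a least squares problem on $E$, and determine how the sample splits the eigenvalue $\lambda$. The theorems follow in Section 4.4.

We write $\varepsilon=\varepsilon_n$ and $s=s_n$, and take $n$ large. Constants $C,c>0$ never depend on $n$ or $s$.

### 4.1 Background Results

#### 4.1.1 Discrete Regularity

Fix $\vartheta=\vartheta_n\to0$ with $\vartheta\varepsilon/\delta_n\to\infty$. Call a finite set $X\subset\Omega$ **regular** if $(1-\vartheta)n\le|X|\le n$ and some map $T$ with $\sup_x|Tx-x|\le\vartheta\varepsilon$ pushes $\mu$ to the uniform measure on $X$. By Theorem 2.1, $\Omega_n$ and $\Omega_{n-1}$ are regular with probability $1-O(n^{-4})$.

On $X$ we use the bilinear pairing $\langle u,v\rangle_X=\frac1n\sum_Xuv$, the corresponding $L^r$ norms, and the operator $\Delta_Xu(x)=\langle w(x,\cdot),u(x)-u\rangle_X$.

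Since $\eta$ is monotone, changing its argument $t$ by at most $2\vartheta$ changes its value by at most $\eta((t-2\vartheta)_+)-\eta(t+2\vartheta)$. Integrating gives, for regular $X$,
$$\int\Big|w(x,y)-\tfrac{|X|}nw(x',Ty)\Big|\,dy\le C\vartheta\varepsilon^{-2}\qquad\text{if }|x-x'|\le\vartheta\varepsilon.\tag{4.1}$$
In particular, uniformly in $x$ and $i$,
$$\langle w(x,\cdot),1\rangle_X=c_\eta\varepsilon^{-2}(\rho(x)+o(1)),\qquad D_i=c_\eta\varepsilon^{-2}(\rho(x_i)+o(1)).\tag{4.2}$$

For $u:X\to\mathbb C$ and $x\in\Omega$, using closed balls, let
$$[u](x)=\max_{X\cap B(x,\varepsilon)}|u|+\varepsilon^{-1}\operatorname*{osc}_{X\cap B(x,\varepsilon)}u.$$
Let $\mathcal Ag(x)$ be the average of $g$ over $B(x,10\varepsilon)$. Join points of $X$ by chains with steps at most $\varepsilon/2$. Each step is controlled by $[u]$ on a whole ball of radius $\varepsilon/2$, so
$$\max_{X\cap B(x,3\varepsilon)}|u|+\varepsilon^{-1}\operatorname*{osc}_{X\cap B(x,3\varepsilon)}u\le C\mathcal A[u](x).\tag{4.3}$$

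Fix $p=8d$. Let $\varpi$ be either $1$ or $(\varepsilon+|\cdot-y|)^{3d/4}$ for some $y\in\Omega$. Then $\varpi^p$ is a Muckenhoupt $A_p$ weight, uniformly in $\varepsilon$ and $y$. Hence the maximal operator and Calderón–Zygmund operators are uniformly bounded in the norms $\|\varpi\,\cdot\|_p$ and $\|\varpi^{-1}\cdot\|_{p'}$ [9].

By (4.3) and Hölder's inequality,
$$[u](x)\le C\varepsilon^{-1/8}\varpi(x)^{-1}\|\varpi[u]\|_p.\tag{4.4}$$
The mollification of $u\circ T$ at scale $\varepsilon/2$ and its gradient are bounded by $C[u]$. On $X$ it differs from $u$ by at most $\varepsilon[u]$. Morrey's inequality and (4.4) therefore give
$$\|u\|_\infty\le C\|[u]\|_p,\qquad|u(x)-u(x')|\le C(|x-x'|+\varepsilon)^{1/2}\|[u]\|_p.\tag{4.5}$$

We say that $H:\Omega\to[0,\infty)$ **dominates** $h:X\to\mathbb C$ if
$$\varepsilon\max_{X\cap B(x,\varepsilon)}|h|\le H(x)\ \text{ for all }x,\qquad|\langle h,v\rangle_X|\le\int H\,[v]\,dx\ \text{ for all }v.$$
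For example, the constant $C\|h\|_\infty$ dominates $h$.

**Proposition 4.1.** *Weighted regularity.* Let $X$ be regular and let $z$ lie in a fixed bounded subset of $\mathbb C$. If $H$ dominates $h=(\Delta_X-z)u$, then
$$\|\varpi[u]\|_p\le C\big(\|\varpi H\|_p+\|u\|_1\big).$$

*Proof.* Put $U=u\circ T$ and $\Xi=\|\varpi H\|_p+\|\varpi U\|_p+\vartheta\|\varpi[u]\|_p$.

*Step 1: a convolution equation.* Let $Lg=c_\eta\varepsilon^{-2}(g-\eta_\varepsilon*g)$ and $e(x,y)=w(x,y)-\frac{|X|}nw(Tx,Ty)$. The kernel $e$ is symmetric and vanishes for $|x-y|>2\varepsilon$. Direct computation gives
$$F:=L(\rho U)=h\circ T+(z+L\rho)U+\int e(\cdot,y)\big(U-U(y)\big)\,d\mu(y).\tag{4.6}$$
The function $L\rho$ is uniformly bounded. By (4.1) and (4.3), it follows that $\varepsilon\|\varpi F\|_p\le C\Xi$.

For smooth $\phi$, let $g=\rho^{-1}\,\eta_\varepsilon*\eta_\varepsilon*\phi$ and $\Phi=\mathcal A(|\phi|+|\nabla\phi|)$. Then $|g|+|\nabla g|\le C\Phi(x)$ on $B(x,2\varepsilon)$. Integrate the three terms of (4.6) against $g\,d\mu$.

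- The first equals $\frac n{|X|}\langle h,v\rangle_X$, where $v(y)$ is the $\mu$-average of $g$ over $T^{-1}(y)$. Since $[v]\le C\Phi$, it is bounded by $C\int H\Phi$.
- The second is bounded by $C\int|U|\Phi$.
- The third, after symmetrizing in $x$ and $y$, is bounded by $C\vartheta\int\mathcal A[u]\,\Phi$.

Consequently
$$\Big|\int(\eta_\varepsilon*\eta_\varepsilon*F)\,\phi\,dx\Big|\le C\Xi\,\big\|\varpi^{-1}(|\phi|+|\nabla\phi|)\big\|_{p'}.\tag{4.7}$$

*Step 2: inverting $L$.* The function $c_\eta(1-\hat\eta(\xi))$ is a power series in $|\xi|^2$ with leading term $|\xi|^2$. It is bounded below away from the origin. Hence
$$m(\xi)=\frac1{c_\eta(1-\hat\eta(\xi))}-\frac1{|\xi|^2}$$
is smooth, and bounded together with each of its derivatives. Moreover,
$$\frac1{c_\eta(1-\hat\eta)}=\frac{\hat\eta^2}{|\xi|^2}+\hat\nu,\qquad\hat\nu:=\frac{1+\hat\eta}{c_\eta}+\hat\eta^2m.$$
All derivatives of $\hat\eta$ are in $L^2$, so all derivatives of $\hat\eta^2m$ are integrable. Thus $\nu$ is a finite measure with absolute moments of every order.

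Let $\nu_\varepsilon$ be the image of $\nu$ under $x\mapsto\varepsilon x$. Comparing Fourier coefficients,
$$\rho U=Y+Z,\qquad-\Delta Y=\eta_\varepsilon*\eta_\varepsilon*F,\qquad Z=\varepsilon^2\nu_\varepsilon*F.$$
Since $\varpi(x)\le\varpi(x')(1+|x-x'|/\varepsilon)^d$, we have $\|\varpi Z\|_p\le C\varepsilon\Xi$. Taking $\phi=(-\Delta)^{-1}\operatorname{div}G$ in (4.7), for arbitrary smooth vector fields $G$, gives $\|\varpi\nabla Y\|_p\le C\Xi$. Also $\|\varpi Y\|_p\le C\Xi$.

*Step 3: return to the graph.* Let $y\in X\cap B(x,\varepsilon)$ and $a\in\mathbb C$. The equation at $y$ and (4.2) give
$$|u(y)-a|\le C\mathcal A|U-a|(x)+C\varepsilon^2\big(|h(y)|+|u(y)|\big).$$
Use this with $a=0$ and with $a=\mathcal A(Y/\rho)(x)$, and apply Poincaré's inequality. We obtain
$$[u]\le C\mathcal A\big(|Y|+|\nabla Y|+\varepsilon^{-1}|Z|\big)+CH+C\varepsilon[u].$$
Therefore $\|\varpi[u]\|_p\le C\Xi$.

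Finally, $Y$ differs from its average over balls of radius $t$ by at most $Ct$ times the maximal function of $|\nabla Y|$. Hence $\|\varpi Y\|_p\le Ct\,\Xi+C_t\|Y\|_1$. Since $\|\varpi^{-1}\|_{p'}\le C$, we have $\|Y\|_1\le C\|u\|_1+C\varepsilon\Xi$. Altogether,
$$\Xi\le\|\varpi H\|_p+C_t\|u\|_1+(Ct+C_t\varepsilon+C\vartheta)\,\Xi.$$
Choose $t$ small and then $n$ large. ∎

#### 4.1.2 Convergence of Eigenpairs

Write $R_X=(\Delta_X-z)^{-1}$ and $R=(\Delta_\rho-z)^{-1}$. Define $P_X,S_X,Q_X$ as in Section 3.1.3, using $\Delta_X$ and $\langle\cdot,\cdot\rangle_X$.

**Lemma 4.2.** *Spectral estimates.* The following hold uniformly over regular $X$, and over $z$ in a compact set disjoint from the spectrum of $\Delta_\rho$.

1. $\|[R_Xh]\|_p\le C\|h\|_\infty$, and $\|[R_Xf-Rf]\|_p\to0$ for smooth $f$.
2. The $k$-th eigenvalue of $\Delta_X$ tends to $\lambda_k$. Also $\|P_Xf-f\|_\infty\to0$ for $f\in V$, and likewise for every other eigenspace.
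3. Let $\gamma=1/(4d+4)$ and $1\le\Lambda\le2\varepsilon^{-\gamma}$. Orthonormal eigenvectors $\psi$ with eigenvalues at most $\Lambda$ satisfy $\sum_\psi\|\psi\|_\infty^2\le C\Lambda^C$.

*Proof.* For smooth $f$, put $r=\Delta_Xf-\Delta_\rho f$. Taylor expansion gives $r(Tx)=O(\varepsilon)+\int b(x,y)\,d\mu(y)$, where
$$b(x,y)=\tfrac{|X|}nw(Tx,Ty)\big(f(Tx)-f(Ty)\big)-w(x,y)\big(f(x)-f(y)\big).$$
This kernel is antisymmetric, and $\int|b|\,dy\le C\vartheta/\varepsilon$ by (4.1). Antisymmetrizing and using (4.3) shows that $r$ is dominated by the constant $C_f(\varepsilon+\vartheta)$.

A normalized eigenvector with eigenvalue at most $\Lambda$ satisfies $\|[\psi]\|_p\le C\Lambda\|\psi\|_\infty$, by Proposition 4.1. By (4.5), $|\psi|\ge\|\psi\|_\infty/2$ on a ball of radius $c\Lambda^{-2}$. Hence $\|\psi\|_\infty\le C\Lambda^d$. It follows that $\psi$ oscillates by at most $1/2$ on cubes of side $c\Lambda^{-2d-2}\ge\varepsilon$. Its projection onto the functions constant on a grid of such cubes therefore has squared norm at least $3/4$. By Bessel's inequality there are at most $C\Lambda^{2d(d+1)}$ such eigenvectors. This proves part 3.

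By (4.5), eigenvectors with bounded eigenvalues converge uniformly along subsequences, and orthonormality passes to the limit. Since $\langle\psi,r\rangle_X\to0$ for every smooth $f$, the limits are eigenfunctions of $\Delta_\rho$. So bounded graph eigenvalues accumulate only at eigenvalues of $\Delta_\rho$, with at most their multiplicity. In particular $R_X$ is uniformly bounded on $L^2$, and Proposition 4.1 gives the first claim of part 1.

Now let $r$ be the residual of the smooth function $Rf$, so that $R_Xf-Rf=-R_Xr$. Then
$$\|R_Xr\|_1=\sup_{\|h\|_\infty\le1}|\langle r,R_Xh\rangle_X|\le C(\varepsilon+\vartheta),$$
and Proposition 4.1 gives the second claim. Integrating in $z$ around an eigenvalue gives the convergence of the projections. This shows that each multiplicity is attained, which completes part 2. ∎

Thus $S_n\to\mathrm{Id}$ and $Q_n\to0$ when $\Omega_n$ is regular, and also in mean, since both are bounded. The map $\iota_n=P_nS_n^{-1/2}$ is an isometry of $V$ onto the range of $P_n$, and
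$$\iota_n^{-1}\Delta_n\iota_n=\lambda+H_n,\qquad H_n:=S_n^{-1/2}Q_nS_n^{-1/2}.$$
Put $\tilde\psi_{n,k}=\iota_n^{-1}\psi_{n,k}$ for $K_0<k\le K$, and do the same in each lower eigenspace. We obtain an orthonormal basis $(\tilde\psi_{n,k})_{k\le K}$ of $E$, consisting of eigenfunctions of $\Delta_\rho$, with
$$\max_{i\le n}|\psi_{n,k}(x_i)-\tilde\psi_{n,k}(x_i)|\to0.\tag{4.8}$$
We choose all eigenvectors as measurable functions of the unordered sample. When $\Omega_n$ is not regular we set $\tilde\psi_{n,k}=\psi_k$ and $H_n=0$.

#### 4.1.3 General Position of the Labelled Points

**Lemma 4.3.** *Non-vanishing minors.*

1. If $f_1,\dots,f_j\in E$ are linearly independent and $j\le N$, then $\det(f_k(x_i))_{i,k\le j}\ne0$ almost surely.
2. If $Y_n$ is a function of the unordered sample and converges in law, then $(Y_n,x_1,\dots,x_N)$ converges in law. In the limit, the first component is independent of the others.
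3. All minors of $(\tilde\psi_{n,k}(x_i))_{i\le N,k\le K}$, and their reciprocals, are bounded in probability.

*Proof.* All derivatives of a smooth function vanish almost everywhere on its zero set. The components of $f\in E$ in the eigenspaces are polynomials in $\Delta_\rho$ applied to $f$. So if $f$ vanishes on a set of positive measure, each component vanishes to infinite order at some point. By strong unique continuation [14], $f=0$. Expanding the determinant along its last row now gives part 1 by induction.

Given the unordered sample, $(x_1,\dots,x_N)$ is a uniformly chosen tuple of distinct sample points. Its conditional law tends to $\mu^{\otimes N}$ almost surely, which gives part 2.

For part 3, the bases range over a compact set, so every subsequence has a further subsequence that converges in law. By parts 1 and 2, the limiting minors are almost surely non-zero. ∎

**Lemma 4.4.** *The continuum limit.* Almost surely, $u^{(s)}\to u_\infty$ uniformly as $s\to\infty$.

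*Proof.* Comparison with $u_\infty$ gives
$$\sum_k(\lambda_k/\lambda)^s\langle u^{(s)},\psi_k\rangle^2\le\|Pu_\infty\|^2+o(1).$$
Hence the component of $u^{(s)}$ orthogonal to $E$ tends to zero in every Sobolev norm, and $\limsup\|Pu^{(s)}\|\le\|Pu_\infty\|$. The component in $E_0$ is bounded, because evaluation at the labelled points is injective on $E_0$. Every limit point is therefore an interpolant in $E$ that minimizes $\|Pv\|$. ∎

### 4.2 Reduction to Least Squares

Fix $\lambda_+\in(\lambda,\lambda_{K+1})$.

**Lemma 4.5.** *Tail of the Green's function.* There is $s_0$ such that, for regular $\Omega_n$, all $s\ge s_0$ and all $i,j\le n$,
$$\Big|\sum_{k>K}\lambda_{n,k}^{-s}\psi_{n,k}(x_i)\psi_{n,k}(x_j)-nD_i^{-s}\mathbf 1_{i=j}\Big|\le C\lambda_+^{-s}.$$

*Proof.* Let $\Lambda=\varepsilon^{-\gamma}$. Take a smooth $\chi$ with values in $[0,1]$, equal to $0$ on $(-\infty,1]$ and to $1$ on $[2,\infty)$. Put $\varphi(t)=t^{-s}\chi(t/\Lambda)$. The sum differs from the matrix entry $n\varphi(\Delta_n)_{ij}$ by at most
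$$\lambda_+^{s_0-s}\sum_{\lambda_+\le\lambda_{n,k}\le2\Lambda}\lambda_{n,k}^{-s_0}\|\psi_{n,k}\|_\infty^2\le C\lambda_+^{-s}.$$
Here we used Lemma 4.2(3) and a dyadic decomposition, with $s_0$ large.

Write $\Delta_n=D-W$ with $D=\operatorname{diag}(D_i)$. The entries of $W$ are at most $C/(n\varepsilon^{d+2})$. By (4.2), its rows have squared Euclidean norm at most $C/(n\varepsilon^{d+4})$.

Apply Duhamel's formula once on each side. This writes $e^{it\Delta_n}-e^{itD}$ as an integral of matrices $e^{iaD}We^{ibD}$ plus a double integral of matrices $e^{iaD}We^{ib\Delta_n}We^{icD}$. Hence
$$n\big|(e^{it\Delta_n}-e^{itD})_{ij}\big|\le C\varepsilon^{-d-4}(1+t^2).$$
By Fourier inversion,
$$n\big|(\varphi(\Delta_n)-\varphi(D))_{ij}\big|\le C\varepsilon^{-d-4}\|\varphi\|_{H^3(\mathbb R)}\le Cs^3\varepsilon^{-d-4}\Lambda^{1/2-s}.$$
For $s_0$ large this is at most $Cs^3\Lambda^{-s/2}\le C\lambda_+^{-s}$. Finally, $\varphi(D_i)=D_i^{-s}$ by (4.2). ∎

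Let $v_n$ be the minimizer over $E$ of
$$\sum_{i\le N}\frac{D_i^s}n\big(v(x_i)-\ell_i\big)^2+\sum_{k=2}^K\lambda_{n,k}^s\langle v,\tilde\psi_{n,k}\rangle^2.\tag{4.9}$$
Consider sets $I\subset\{1,\dots,N\}$ and $J\subset\{1,\dots,K\}$ with $1\in J$ and $|I|=|J|$. Let $v_{IJ}\in\operatorname{span}(\tilde\psi_{n,k})_{k\in J}$ interpolate the labels indexed by $I$. Apply Proposition 2.2, where a subsystem consists of the labels in $I$ and the penalties outside $J$. This gives the convex combination
$$v_n=\sum_{I,J}\pi_{IJ}v_{IJ},\qquad\pi_{IJ}\propto\det\big(\tilde\psi_{n,k}(x_i)\big)_{I\times J}^2\prod_{i\in I}\frac{D_i^s}n\prod_{k\in J\setminus\{1\}}\lambda_{n,k}^{-s}.\tag{4.10}$$
By Lemma 4.3(3), the $v_{IJ}$ are bounded in probability.

**Proposition 4.6.** *Finite-dimensional reduction.* We have $\max_{i>N}|u_n(x_i)-v_n(x_i)|\to0$ in probability.

*Proof.* There are Lagrange multipliers $c_i$ such that $\langle\Delta_n^su_n,\phi\rangle_{L^2(\mu_n)}=\sum_{i\le N}c_i\phi(x_i)$ for all $\phi$. The map $\ell\mapsto c$ is linear and symmetric, and $c\cdot\ell$ is the minimal energy. Comparison with the interpolant in the span of $\psi_{n,1},\dots,\psi_{n,N}$ shows that this map has norm $O_{\mathbb P}(\lambda_{n,N}^s)$.

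Let $v=\sum_{k\le K}a_k\psi_{n,k}$ be the projection of $u_n$ onto the first $K$ eigenvectors. Lemma 4.5 gives
$$u_n=v+\sum_{i\le N}nD_i^{-s}c_i\mathbf 1_{x_i}+\zeta,\qquad\|\zeta\|_\infty=O_{\mathbb P}\big((\lambda_{n,N}/\lambda_+)^s\big)=o_{\mathbb P}(1).$$
Evaluating at a labelled point yields $c_i=n^{-1}D_i^s(\ell_i-\zeta(x_i)-v(x_i))$. We also have $\lambda_{n,k}^sa_k=\sum_ic_i\psi_{n,k}(x_i)$. These are the normal equations of (4.9), with $\psi_{n,k}$ in place of $\tilde\psi_{n,k}$ and with labels $\ell_i-\zeta(x_i)$.

Thus $v$ is given by the corresponding version of (4.10). By (4.8) and Lemma 4.3(3), the two replacements multiply each weight by $1+o_{\mathbb P}(1)$ and change each interpolant by $o_{\mathbb P}(1)$. ∎

### 4.3 Splitting of the Eigenvalue

#### 4.3.1 Fluctuations

Write $X+y$ for $X\cup\{y\}$, and $\partial_yF_X=F_{X+y}-F_X$. Fix $f,g$ in the complexification of $V$, and let $F_X=\langle g,R_Xf\rangle_X$ for $|z-\lambda|=r_0$. For regular $X$,
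$$\langle f,S_Xg\rangle=-\frac1{2\pi i}\oint F_X\,dz,\qquad\langle f,Q_Xg\rangle=-\frac1{2\pi i}\oint(z-\lambda)F_X\,dz.\tag{4.11}$$
The left-hand sides are uniformly bounded for all $X$ with $|X|\le n$, regular or not.

Suppose that $X$ and $X+y$ are regular, and put $u=R_Xf$ and $v=R_{X+y}g$. The equations for $v$ on $X$ and at $y$ read
$$(\Delta_X-z)v=g+h,\qquad h:=-\tfrac1nw(\cdot,y)(v-v(y)),\qquad n\langle h,1\rangle_X=g(y)+zv(y).\tag{4.12}$$
Pairing the first with $u$ gives, for every constant $a$,
$$n\,\partial_yF_X=f(y)v(y)+a\big(g(y)+zv(y)\big)-\big\langle w(\cdot,y)(v-v(y)),\,u-a\big\rangle_X.\tag{4.13}$$

**Proposition 4.7.** *Gaussian splitting.* We have $\sqrt n(H_n-B_n)\to M$ in law.

*Proof.* Take $y_0\in X\cap B(y,\varepsilon)$ and choose $a=Rf(y)+(u-Rf)(y_0)$. Put
$$\xi=[u-Rf](y)+[v-Rg](y),$$
where the second bracket is taken on $X+y$. Replacing $u,v,a$ in (4.13) by $Rf,Rg,Rf(y)$ costs at most $C(\xi+\xi^2)$. By (4.1) and Taylor expansion, the last pairing then tends uniformly to $2\rho\nabla Rf\cdot\nabla Rg$ at $y$. Since $R=(\lambda-z)^{-1}$ on $V$,
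$$n\,\partial_yF_X=\frac{f(y)g(y)}{\lambda-z}-\frac{\langle f,\Gamma(y)g\rangle}{(\lambda-z)^2}+O(\xi+\xi^2)+o(1).$$

Take $X=\Omega_{n-1}$ and $y=x_n$, and restrict to the event that $X$ and $X+y$ are regular. The first term of $\xi$ tends to zero in $L^4(\mathbb P)$, by Lemma 4.2(1) and the independence of $x_n$ and $X$. For the second term, exchangeability bounds its fourth moment by the supremum over regular $\Omega_n$ of
$$\frac1n\sum_i[v-Rg](x_i)^4\le C\|[v-Rg]\|_4^4\to0,$$
where we used (4.3). Both statements are uniform in $z$.

The complementary event has probability $O(n^{-4})$. Hence (4.11) gives
$$\mathbb E\big\|n(Q_{\Omega_n}-Q_{\Omega_{n-1}})-\Gamma(x_n)\big\|^2\to0.$$
The same holds for $S$, with the form $f(x_n)g(x_n)$ in place of $\Gamma(x_n)$.

The Efron–Stein inequality [6, Theorem 3.1] states that $\operatorname{Var}Z\le\sum_i\mathbb E(Z-Z_i)^2$ whenever $Z_i$ does not depend on $x_i$. It shows that the entries of $Q_n-\frac1n\sum_i\Gamma(x_i)$ have variance $o(1/n)$, and that $S_n=\mathbb ES_n+O_{\mathbb P}(n^{-1/2})$. Since $\mathbb ES_n\to\mathrm{Id}$ and $\mathbb EQ_n\to0$,
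$$H_n=B_n+\frac1n\sum_i\big(\Gamma(x_i)-\lambda\,\mathrm{Id}\big)+o_{\mathbb P}(n^{-1/2}).$$
The classical central limit theorem completes the proof. ∎

**Lemma 4.8.** *Non-degeneracy.* Almost surely, all eigenvalues of $M$ are simple.

*Proof.* The support of $M$ is the linear span $\mathcal L$ of the operators $\Gamma(x)-\lambda\,\mathrm{Id}$. Suppose that every element of $\mathcal L$ compresses to a scalar on the span of two orthonormal functions $f,g\in V$. Then $h=f+ig$ satisfies $2\rho\nabla h\cdot\nabla h=\lambda h^2$ everywhere.

Multiply $h$ by a phase so that it is positive at a maximum point of $|h|$. At that point $\nabla h$ is purely imaginary. The left side is then non-positive and the right side is positive, a contradiction.

We finish with the usual perturbation argument for generic simplicity (compare [20]). Choose $A\in\mathcal L$ with as many distinct eigenvalues as possible. If one of them were multiple, some $B\in\mathcal L$ would be non-scalar on its eigenspace, and $A+tB$ would have more distinct eigenvalues for small $t\neq0$. So the discriminant is a non-zero polynomial on $\mathcal L$. ∎

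#### 4.3.2 Bias for Uniform Data

The symmetries of the square torus do not identify the frequencies $(5,0)$ and $(3,4)$, although these have the same eigenvalue. We must show that the graph shifts them equally, up to $o(n^{-1/2})$. We compare the sample with a more symmetric one, using Lindeberg's replacement method [16].

**Proposition 4.9.** *Isotropy.* If $\rho\equiv1$, then $\beta_n=O(n^{-5/8})$.

*Proof. Step 1: the effect of two added points.* We claim that, when all sets involved are regular,
$$|\partial_yF_X|\le\frac{C\varepsilon^{-1/4}}n,\qquad|\partial_{y'}\partial_yF_X|\le\frac{C\varepsilon^{-(d+1)/4}}{n^2(\varepsilon+|y-y'|)^{3d/4}}.\tag{4.14}$$
By (4.4), (4.5) and Lemma 4.2, the functions $u,v$ in (4.13) are bounded and satisfy $[u],[v]\le C\varepsilon^{-1/8}$. Choosing $a=u(y_0)$, with $y_0\in X\cap B(y,\varepsilon)$, proves the first bound.

The function $h$ in (4.12) is supported in $B(y,\varepsilon)$, with $|h|\le Cn^{-1}\varepsilon^{-d-9/8}$ and $|\langle h,1\rangle_X|\le C/n$. Hence
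$$|\langle h,\phi\rangle_X|\le Cn^{-1}\varepsilon^{-1/8}[\phi](y)\quad\text{for all }\phi.$$
So $h$ is dominated by $H=Cn^{-1}\varepsilon^{-d-1/8}\mathbf 1_{B(y,10\varepsilon)}$. By duality, Lemma 4.2(1) and (4.4), we also have $\|R_Xh\|_1\le Cn^{-1}\varepsilon^{-1/4}$.

For the weight centred at $y$, $\|\varpi H\|_p\le Cn^{-1}\varepsilon^{-d/4}$. On $X$ we have $R_{X+y}g-R_Xg=R_Xh$. Proposition 4.1 and (4.4) therefore give
$$[R_{X+y}g-R_Xg](x)\le Cn^{-1}\varepsilon^{-d/4-1/8}(\varepsilon+|x-y|)^{-3d/4}.\tag{4.15}$$

Now subtract (4.13) for $X$ from (4.13) for $X+y'$, keeping the same $y_0$. The changes in $u$ and $v$ are bounded by (4.15), with $y'$ as the added point, and they are multiplied by factors $O(\varepsilon^{-1/8})$. The pairing also gains one summand, of size at most $Cn^{-1}\varepsilon^{-d-1/4}\mathbf 1_{|y-y'|\le\varepsilon}$. This proves (4.14). By (4.11), the same bounds hold for $S_X$ and $Q_X$.

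*Step 2: a symmetric sample.* Let $e_k(x)=e^{2\pi ik\cdot x}$. By translation invariance, $\mathbb ES_n$ and $\mathbb EQ_n$ are diagonal in the Fourier basis of $V$. It suffices to compare their entries at two frequencies $k\ne k'$ of equal length.

Let $O$ be the reflection exchanging $k$ and $k'$. Its matrix is rational, so $\mathcal Z=\mathbb Z^d+O\mathbb Z^d$ is an $O$-invariant lattice. The group $G=\mathcal Z/\mathbb Z^d$ has finite order $q$. Both $e_k$ and $e_{k'}$ are $\mathcal Z$-periodic, and $e_{k'}\circ O=e_k$.

Let $X^*$ consist of the $G$-orbits of $m=\lfloor n/q\rfloor$ independent uniform points. Regard it as a $\mathcal Z$-periodic subset of $\mathbb R^d$. Then $OX^*$ has the same law as $X^*$. Since the kernel is radial, composition with $O$ intertwines $\Delta_{OX^*}$ and $\Delta_{X^*}$ on $\mathcal Z$-periodic functions. So the diagonal entries of $\mathbb EQ_{X^*}$ at $k$ and $k'$ are equal, and likewise for $S$.

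*Step 3: replacement.* Remove $n-qm$ points from $\Omega_n$. By (4.14) this changes the expectations by $O(n^{-1}\varepsilon^{-1/4})$. Divide the remaining points into $m$ blocks of size $q$, and replace the blocks one at a time by independent orbits.

At one such step, let $X$ be the union of the other blocks, and let $y_1,\dots,y_q$ be the current block, of either type. Then
$$Q_{X+y_1+\dots+y_q}=Q_X+\sum_a\partial_{y_a}Q_X+\sum_{b<a}\partial_{y_b}\partial_{y_a}Q_{X+y_1+\dots+y_{b-1}}.$$
Each $y_a$ is uniform and independent of $X$. So the first two terms on the right have the same expectation for both types of block.

Every set appearing here is a union of $q$ samples, obtained by collecting the $a$-th point of each block. Each of these samples consists of $m-1$ or $m$ independent uniform points. By Section 2.1, all the sets are regular with probability $1-O(n^{-4})$.

Finally, $\mathbb E|y_a-y_b|^{-3d/4}\le C$ for both types: the singularity is integrable, and distinct points of an orbit are a fixed distance apart. By (4.14), one replacement changes the expectation by $O(n^{-2}\varepsilon^{-(d+1)/4})$. Since $\varepsilon\ge n^{-1/d}$ and $d\ge2$, the total change is $O(n^{-5/8})$. The same argument applies to $S$. ∎

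### 4.4 Proofs of the Main Results

*Proof of Theorem 3.1.* By Lemma 4.4 and Proposition 4.6, consistency is equivalent to $v_n\to u_\infty$ in probability for every $\ell$.

**The lower threshold.** Order the degrees of the labelled points as $D_{(1)}\ge\dots\ge D_{(N)}$. Let $\Pi_j=\sum_{|I|=|J|=j}\pi_{IJ}$. Up to the minors in (4.10), the largest weight of size $j$ uses the $j$ largest degrees and the $j$ smallest eigenvalues. By Lemma 4.3(3),
$$\Pi_{j-1}/\Pi_j\asymp\theta_{n,j}:=n\big(\lambda_{n,j}/D_{(j)}\big)^s,\qquad2\le j\le N,\tag{4.16}$$
meaning that the ratio of the two sides and its reciprocal are bounded in probability. The $\theta_{n,j}$ are non-decreasing in $j$, and $\theta_{n,N}=\theta_n$. Thus $\Pi_N\to1$ if and only if $\theta_n\to0$.

The map $\ell\mapsto(v_{IJ}(x_i))_{i\le N}$ has trace $|I|$. Hence $\ell\mapsto(v_n(x_i))_{i\le N}$ has trace $\sum_jj\Pi_j$. Consistency forces this trace to tend to $N$, and therefore forces $\theta_n\to0$.

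Assume from now on that $\theta_n\to0$. A set $J$ of size $N$ that omits an index $k\le K_0$ has weight $O_{\mathbb P}((\lambda_{n,K_0}/\lambda_{n,N})^s)$, by comparison with $J=\{1,\dots,N\}$. So only the terms with $|I|=N$ and $J\supset\{1,\dots,K_0\}$ survive in (4.10).

After renormalization, these terms are exactly what remains of (4.10) when the label weights in (4.9) tend to infinity and the penalties for $k\le K_0$ tend to zero. The minimizer in that limit is $u_{A_n}$, so
$$v_n=u_{A_n}+o_{\mathbb P}(1),\qquad A_n:=\frac{(\lambda+H_n)^s}{\|(\lambda+H_n)^s\|}.\tag{4.17}$$
If $K=N$, there is only one interpolant in $E$. This proves part 1.

**The upper threshold.** Let $K>N$, and put $\omega_n=\beta_n+n^{-1/2}$. By Proposition 4.7, $H_n^\circ/\omega_n$ is tight. Its limits in law have the form $B+tM^\circ$, with $B$ deterministic, $t\ge0$ and $\|B\|+t=1$. By Lemma 4.8, each such limit is almost surely non-zero. The smallest eigenvalue of $A_n$ lies between $e^{-Cs\|H_n^\circ\|}$ and $e^{-cs\|H_n^\circ\|}$, and the largest is $1$.

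If $s\omega_n\to0$, then $A_n\to\mathrm{Id}$, and consistency follows from (4.17).

Otherwise, along a subsequence, $A_n$ converges in law to a symmetric operator $A$ that is almost surely not scalar. By Lemma 4.3(2), it is independent of the labelled points. Let
$$\mathcal N=\{Pv:\ v\in E,\ v(x_i)=0\text{ for }i\le N\}\subset V.$$
The optimality condition for $u_{A_n}$ is $A_nPu_{A_n}\perp\mathcal N$. As $\ell$ varies, $Pu_\infty$ ranges over the whole orthogonal complement of $\mathcal N$ in $V$. Consistency would therefore imply that $A$ preserves this complement, and hence preserves $\mathcal N$, almost surely.

Let $V_1$ be the top eigenspace of $A$ and $V_2$ its orthogonal complement, with dimensions $m_1,m_2\ge1$. Invariance gives $\mathcal N=(\mathcal N\cap V_1)\oplus(\mathcal N\cap V_2)$. Put $r=N-K_0$. Applying Lemma 4.3(1) to $E$, $E_0\oplus V_1$ and $E_0\oplus V_2$, and counting dimensions, we obtain
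$$m_1+m_2-r=(m_1-r)_++(m_2-r)_+.$$
This is impossible for $1\le r<m_1+m_2$, which proves part 2.

**The bias.** The uniform case of part 3 is Proposition 4.9. In the irreducible case, the symmetric operator $B_n$ commutes with the action. Its eigenspaces are invariant, so it is scalar. ∎

*Proof of Corollary 3.2.* The eigenvalues are $4\pi^2|k|^2$ with $k\in\mathbb Z^d$. So $\lambda_N<\lambda_{N+1}$ exactly when $N$ counts the lattice points in a centred ball, and such counts are odd. It remains to show that $\theta_n\to0$ in probability if and only if $\Theta_{n,N}\to0$.

For regular $\Omega_n$, both quantities are at most $n(C\varepsilon^2)^s$. This tends to zero along any subsequence on which $s\ge\log n$ or $\varepsilon\le n^{-1/(6d+12)}$.

On the remaining indices, $n^{-1/2}\|w\|_\infty\le Cn^{-1/3}$. With $L$ as in Proposition 4.1, Chebyshev's inequality gives
$$D_i=c_\eta\varepsilon^{-2}+O_{\mathbb P}(n^{-1/3})\quad(i\le N),\qquad\sup_{f\in E,\ \|f\|_2=1}\|(\Delta_n-L)f\|_{L^2(\mu_n)}=O_{\mathbb P}(n^{-1/3}).$$
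The function $\tilde\psi_{n,k}$ is an eigenfunction of $L$ with eigenvalue $c_\eta\varepsilon^{-2}(1-\hat\eta(\varepsilon\sqrt{\lambda_k}))$. Pairing with $\psi_{n,k}$ shows that $\lambda_{n,k}$ differs from this number by $O_{\mathbb P}(n^{-1/3})$. Since $s<\log n$, for $i\le N$ and $2\le k\le K$ we get
$$D_i^s=(1+o_{\mathbb P}(1))(c_\eta\varepsilon^{-2})^s,\qquad n\lambda_{n,k}^s=(1+o_{\mathbb P}(1))(c_\eta\varepsilon^{-2})^s\,\Theta_{n,k}.\tag{4.18}$$
Hence $\theta_n/\Theta_{n,N}\to1$ in probability on these indices. ∎

*Proof of Theorem 3.3.* Here $\theta_n\le n(C\varepsilon^2)^s\to0$, so (4.17) applies. By Proposition 4.7 and Lemma 4.3(2), $\sqrt nH_n^\circ$ converges in law to $M^\circ$, which is independent of the labelled points.

If $\tau<\infty$, then $A_n$ is a positive multiple of $\big(\mathrm{Id}+H_n^\circ/(\lambda+o_{\mathbb P}(1))\big)^s$. This converges in law to $\exp(\tau M^\circ/\lambda)$. Since $u_A$ is continuous in $A$ and unchanged by scaling $A$, part 1 follows.

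If $\tau=\infty$, Lemma 4.8 gives $(\lambda_{n,N}/\lambda_{n,N+1})^s\to0$ in probability. So (4.10) concentrates on $I=J=\{1,\dots,N\}$. The eigenprojections of $H_n$ converge in law to those of $M$, and part 2 follows.

It remains to show that the limits are random given the labelled points. For $\tau<\infty$, the dimension count above shows that the limit map almost surely differs from $\ell\mapsto u_\infty$. Yet the latter lies in the support of its conditional law, because $0$ lies in the support of $M$. For $\tau=\infty$, the range of the limit map determines the span of the $N-K_0$ lowest eigenvectors of $M$. This span is different for $M$ and $-M$, which have the same law. ∎

*Proof of Theorem 3.4.* In part 1, the assumption $t_N>0$ places us in the range where (4.18) holds. Multiply (4.9) by $n(c_\eta\varepsilon^{-2})^{-s}$. The label weights tend to $1$, and the penalty on each eigenspace tends to the corresponding $t_k$. The functionals are uniformly coercive, since $t_N>0$ controls $V$ and the data term then controls $E_0$. Their minimizers therefore converge to the unique minimizer of (3.1).

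In part 2, (4.2) gives $\theta_{n,k}^{1/s}\to\lambda_k/(\kappa\rho(x_{(k)}))$ for $k\ge2$, and this limit is almost surely different from $1$. By (4.16), $\Pi_j\to1$. The values $\rho(x_i)$ are distinct, and so are the eigenvalues. Among the terms of size $j$, the weight therefore concentrates on the $j$ labelled points of highest density and on $J=\{1,\dots,j\}$. Proposition 4.6 concludes the proof of both parts. ∎

## 5 Comparison with Numerical Experiments

We compare (3.1) with the data reported in [22, Section 5.1]. This is an illustration and not a consequence of the theorems: there, the labelled points are prescribed and $\varepsilon_n$ is not small.

The experiment has $d=2$, $\rho\equiv1$, $s=16$ and an indicator kernel, for which $\hat\eta(t)=2J_1(t)/t$. The labels $0$ and $1$ are placed at $(0.1,0.1)$ and $(0.9,0.9)$. With penalty $t$ on $V$, the minimizer of (3.1) is
$$\frac12+\frac b{b+t}\Big(u_\infty-\frac12\Big),\qquad b=4\big(1-\cos\tfrac{2\pi}5\big)\approx2.76.$$
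Its distance to $u_\infty$ reaches half of its limiting value when $t=b$. This suggests a transition at the solution $\varepsilon$ of
$$n\Big(1-\frac{J_1(2\pi\varepsilon)}{\pi\varepsilon}\Big)^{16}=b.\tag{5.1}$$
The table compares this value, which involves no fitted parameter, with the point $\hat\varepsilon_n$ of steepest error growth reported in [22].

| $n$ | 100 | 1189 | 2822 | 5000 |
|---|---|---|---|---|
| Solution of (5.1) | 0.490 | 0.435 | 0.419 | 0.408 |
| Reported $\hat\varepsilon_n$ | 0.510 | 0.448 | 0.425 | 0.413 |

Between the first and last columns, the effective decay exponent is $0.047$ for (5.1) and $0.054$ for the data, whereas $1/(2s)\approx0.031$. This suggests that most of the discrepancy observed in [22] comes from the departure of $1-\hat\eta$ from its quadratic approximation.
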